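# Oracle complexity of proximal DC Newton-type methods for composite functions with a Lipschitz concave part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many subgradients of $h_2$ are needed to find an $\varepsilon$-stationary point of $g+h_1-h_2$. The three functions are convex, $g$ is $L$-smooth, $h_2$ is $G$-Lipschitz, the initial gap is at most $\Delta$, and computation with $g$ and $h_1$ is free. The proximal difference-of-convex (DC) algorithm needs at most $2\kappa$ subgradients, where $\kappa=L\Delta/\varepsilon^2$. Newton-type methods try to do better by using the curvature of $g$. For $G\ge 8\varepsilon$ and in sufficiently high dimension, we prove that every method needs $\lfloor\kappa^{1-2\varepsilon/(G-4\varepsilon)}/100\rfloor$ subgradients in the worst case, even if $h_1=0$ and $g$ is a known quadratic. For this quadratic class we also give a method that needs $O(\kappa^{1-c\varepsilon/G})$ subgradients, with an absolute constant $c>0$. The optimal exponent is therefore $1-\Theta(\varepsilon/G)$. For general convex $g$ and $h_1$, we show that $o(\kappa)$ subgradients suffice, uniformly in the dimension, exactly when $G/\varepsilon=o(\ln\kappa)$.

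## 1 Introduction

We are concerned with the composite problem
$$
\min_{x\in\mathbb R^n}\ f(x):=g(x)+h_1(x)-h_2(x),
$$
in which $g$ is convex and $L$-smooth, $h_1$ is proper, lower semi-continuous (lsc) and convex, and $h_2$ is convex and $G$-Lipschitz. In sparse regression, $g$ is a least squares loss and $h_1-h_2$ is a DC regularizer. The usual regularizers have a Lipschitz $h_2$, and $G$ is small when the regularization is weak. For example, $\lambda\|x\|_1-\lambda\|x\|$ has $G=\lambda$. Given a tolerance $\varepsilon$ and a bound $\Delta$ on the initial gap, we put
$$
\kappa=\frac{L\Delta}{\varepsilon^2},\qquad \rho=\frac G\varepsilon .
$$

The proximal DC algorithm (pDCA) [2] linearizes $h_2$ and reaches an $\varepsilon$-stationary point within $2\kappa$ iterations. It has been combined with extrapolation [3] and with second-order models of $g$ [4, 5]. Nakayama, Narushima and Yabe [1] introduced an inexact proximal DC Newton-type method, proved that it converges globally, and observed that it needs few iterations on weakly regularized least squares problems. If $g$ is quadratic and $h_2=0$, one exact proximal Newton step solves the problem. One may therefore hope to strengthen the convergence theorem of [1] to a bound far below $\kappa$, at least when $g$ is quadratic and $G$ is small. A gain of this kind does occur when the *curvature* of the concave part is a small number $\sigma$. The first-order complexity is then of order $\sqrt{\sigma L}\,\Delta/\varepsilon^2$, up to logarithms [6, 7].

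The lower bounds known to us do not exclude this hope. Abbaszadehpeivasti, de Klerk and Zamani [8] showed that the rate $\varepsilon^{-2}$ of the DC algorithm is exact; see also Gratton and Toint [9] and, for a secant variant, An [10]. These results concern particular algorithms, and the $N$-step example in [8] has $G=N\varepsilon$. The $\Omega(\kappa)$ bound of Carmon et al. [11] holds for all methods and can be put in DC form with $g=L\|x\|^2/2$. With this $g$, however, the gap is at most $2G^2/L$ after one step of pDCA, so pDCA stops within $4\rho^2+1$ iterations. Thus these constructions yield $\Omega(\kappa)$ only when $\rho=\Omega(\sqrt\kappa)$. Recently, Hamaguchi, Marumo and Takeda [12] proved an $\Omega(\varepsilon^{-2})$ bound with a known quadratic, but their quadratic is concave and the hidden object is a constraint set.

Our results are the following.

- For $\rho\ge8$ and in sufficiently high dimension, every deterministic or randomized method needs $\lfloor\kappa^{1-2/(\rho-4)}/100\rfloor$ evaluations of $h_2$, even if $h_1=0$ and $g$ is a known convex quadratic (Theorems 1 and 2). Hence pDCA is optimal up to a constant factor already for $\rho=\Omega(\ln\kappa)$. For fixed $L$, $G$ and $\Delta$, this covers all small $\varepsilon$.
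- For quadratic $g$, $h_1=0$ and $\rho\ge1$, a Newton-type method needs only $O(\kappa^{1-c/\rho})$ evaluations (Theorem 3). So the loss in the exponent of the lower bound has the correct order.
- For general convex $g$ and $h_1$ and $\rho\ge1$, we obtain the upper bound $O(\kappa\exp(-c\sqrt{(\ln\kappa)/\rho}))$ (Theorem 4). So $\ln\kappa$ is the exact order of the threshold for $\rho$.

The upper bounds count only evaluations of $h_2$, and their convex subproblems are solved exactly.

Section 2 fixes the oracle model. Section 3 constructs the hard instances and proves the lower bounds, Section 4 presents the two methods, and Section 5 concludes. The lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and ${\rm Prox}$ for the Euclidean proximal mapping. A mapping $P$ is monotone if $(P(x)-P(y))^T(x-y)\ge0$ for all $x,y$ in its domain.

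## 2 Oracle model for proximal DC methods

We work with the following class of problems.

**Assumption 1.**

1. The function $g$ is convex and has an $L$-Lipschitz gradient, and $h_1$ is proper, lsc and convex.
2. The function $h_2:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz.
3. The initial point satisfies $f(x_0)-\inf f\le\Delta$.

At a point $x$, the oracle returns $h_2(x)$ and $\xi(x)$, where $\xi$ is a fixed selection of $\partial h_2$ that is part of the instance. We write $\xi_k=\xi(x_k)$.

**Definition 1.** A point $x$ is *$\varepsilon$-stationary* if it passes the stopping test of pDCA:
$$
L\left\|x-{\rm Prox}_{h_1/L}\Bigl(x-\tfrac1L(\nabla g(x)-\xi(x))\Bigr)\right\|\le\varepsilon. \tag{1}
$$
For $h_1=0$, this reads $\|\nabla g(x)-\xi(x)\|\le\varepsilon$.

A *method* is given $x_0,L,G,\Delta,\varepsilon$ and complete descriptions of $g$ and $h_1$. It chooses $x_{k+1}$ as an arbitrary function of these data and of the answers at $x_0,\dots,x_k$. A randomized method does so measurably, with the help of a random seed. We denote by $T$ the first index for which $x_T$ is $\varepsilon$-stationary.

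**Remark 1.** The model contains Algorithm 1 of [1] with any rule for the matrices $B_k$, provided that trial points of the line search are counted as queries. If $h_1=0$, the inexactness condition of [1] implies $\|\nabla g(x_k)-\xi_k\|\le2\|B_k\|\|d_k\|$ for the search direction $d_k$. Thus, when $\|B_k\|\le M$, the stopping rule of [1] with tolerance $\varepsilon/(2M)$ implies (1).

The decrease of the convex model at $x_k$ is
$$
\psi_k(s)=(g+h_1)(x_k)-(g+h_1)(x_k+s)+\xi_k^Ts .
$$
The subgradient inequality for $h_2$ gives
$$
\psi_k(s)\le f(x_k)-f(x_k+s)\qquad\text{for all }s. \tag{2}
$$
By the descent lemma, the pDCA step $d$ satisfies
$$
\psi_k(d)\ge \tfrac L2\|d\|^2 . \tag{3}
$$
Hence pDCA has $T\le2\kappa$.

Replacing $f(x)$ by $\lambda f(\mu x)$ and $\varepsilon$ by $\lambda\mu\varepsilon$ changes neither $\kappa$ nor $\rho$. We may therefore give $L$ and $\varepsilon$ any convenient values.

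## 3 Lower bounds

In this section, $\rho\ge8$ and
$$
\beta=\frac2{\rho-4}\le\frac12,\qquad N=\left\lfloor\frac{\kappa^{1-\beta}}{100}\right\rfloor . \tag{4}
$$
We may suppose that $N\ge1$. We normalize $L=1$ and $\varepsilon=1/4$, so that $G=\rho/4$ and $\Delta=\kappa/16$. With $J=\lceil\Delta\rceil$, we have
$$
6N\le\Delta^{1-\beta},\qquad 6<\Delta\le J\le2\Delta. \tag{5}
$$

### 3.1 Construction of the hard functions

As in the chain constructions of [11, 13], each query will reveal one new block of variables. If the revealed blocks simply accumulated in the subgradient, its norm would grow like $\sqrt N\varepsilon$. We instead force old blocks to move toward the small eigenvalues of $\nabla^2g$, where they add little to this norm. The first lemma supplies the path that they follow.

**Lemma 1.** *Let $m=J+2$. There are a diagonal matrix $D\in\mathbb R^{m\times m}$ with diagonal entries in $(0,1)$ and vectors $y_3,\dots,y_J\in\mathbb R^m$ such that the vectors $p_j=Dy_j$ satisfy:*

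*(a) $\|p_3\|=1$, $p_3^Ty_3=9/2$ and $\|y_3\|=6$;*

*(b) $\|p_j\|$ is nonincreasing in $j$, $\|p_j\|^2\le6j^{\beta-1}$ and $p_j^Ty_j\le6j^\beta$;*

*(c) $p_j^T(y_{j+1}-y_j)\ge\eta\|p_j\|\|y_{j+1}-y_j\|>0$ for $j<J$, where $\eta=((\rho-3)^2+1)^{-1/2}$.*

The proof is in Appendix A. In words, the path climbs the quadratic $y^TDy/2$ at a uniformly acute angle to its gradient, and yet the norm of the gradient decays polynomially.

A *word* is a sequence $\omega=(j_1,\dots,j_l)$ of length $0\le l\le N$ with entries in $\{3,\dots,J\}$ such that
$$
\sum_{i=1}^l\|p_{j_i}\|^2<G^2-\tfrac14 .
$$
For a word $\omega$ and a matrix $Z\in\mathbb R^{m\times(N+1)}$, define
$$
\Xi_\omega=\bigl(p_{j_1},\dots,p_{j_l},\tfrac12p_3,0,\dots,0\bigr),\qquad
\ell_\omega(Z)=\langle\Xi_\omega,Z\rangle-\frac l{40},\qquad
\bar h(Z)=\max_\omega\ell_\omega(Z).
$$
A word is *active* at $Z$ if it attains this maximum. The next lemma is proved in Appendix B.

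**Lemma 2.** *The following statements hold.*

*(i) Every word satisfies $\|\Xi_\omega\|<G$ and $\min_Z\{\frac12\langle Z,DZ\rangle-\ell_\omega(Z)\}>-\Delta$.*

*(ii) If a word $\omega$ of length less than $N$ is active at $Z$, then $\|DZ-\Xi_\omega\|>1/4$.*

*(iii) If the columns of $Z$ with index greater than $k$ form a matrix of norm less than $1/(80G)$, then every word active at $Z$ has length at most $k$.*

### 3.2 Deterministic and randomized methods

We identify $\mathbb R^n$ with $\mathbb R^{m\times d}$ and set
$$
g(X)=\tfrac12\|D^{1/2}X\|^2,\qquad h_1=0,\qquad X_0=0.
$$
If $U=(u_1,\dots,u_{N+1})\in\mathbb R^{d\times(N+1)}$ has orthonormal columns and $Z=XU$, then for every $\Xi$,
$$
g(X)\ge\tfrac12\langle Z,DZ\rangle,\qquad \|\nabla g(X)-\Xi U^T\|\ge\|DZ-\Xi\|. \tag{6}
$$
We first choose $U$ by the resisting oracle technique of Nemirovsky and Yudin [13].

**Theorem 1.** *Let $\rho\ge8$, and let $N$ be given by (4). There is a strictly convex quadratic $g$, in dimension $O(\kappa^3)$ and depending only on $L,G,\Delta,\varepsilon$, with the following property. For every deterministic method there is a polyhedral $h_2$ such that Assumption 1 holds with $h_1=0$ and $x_0=0$, the function $h_2$ is affine near each of $x_0,\dots,x_{N-1}$, and*
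$$
\|\nabla f(x_k)\|>\varepsilon\qquad(k=0,\dots,N-1).
$$

*Proof.* Take $d=(m+1)(N+1)$. Call an affine function $\ell$ of $Z$, with gradient $\Xi$, *safe* if
$$
\|\Xi\|<G,\qquad \min_Z\{\tfrac12\langle Z,DZ\rangle-\ell(Z)\}>-\Delta,\qquad
\max_{\|W\|\le1/4}(\ell-\bar h)\bigl(D^{-1}(\Xi+W)\bigr)<0 .
$$
The left-hand sides are continuous in $\ell$, so the safe functions form an open set. By Lemma 2, every $\ell_\omega$ satisfies the first two conditions, and it is safe if $\omega$ has length less than $N$.

We maintain a finite set $\mathcal A$ of affine functions, which initially consists of all the $\ell_\omega$. After query $k$, it will have two properties:

- every added function is safe and depends only on the first $k+1$ columns;
- at each of the points $Z_0,\dots,Z_k$ defined below, exactly one member of $\mathcal A$ is maximal.

On receiving $X_k$ with $k<N$, choose a unit vector $u_{k+1}$ that is orthogonal to $u_1,\dots,u_k$ and to the rows of $X_0,\dots,X_k$. At the end, choose $u_{N+1}$ in the same way with respect to all $N$ queries. The value of $d$ leaves room for these choices. Then $Z_k=X_kU$ is already determined at query $k$, and its columns with index greater than $k$ vanish. By Lemma 2(iii), every member of $\mathcal A$ that is maximal at $Z_k$ is safe and depends only on the first $k+1$ columns.

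If two distinct members $\ell$ and $\ell'$ are maximal at $Z_k$, add
$$
(1-t)\ell+t\ell'+t^2
$$
to $\mathcal A$, with $t>0$ small. This function is safe by openness, and it is now the only maximal member at $Z_k$. At each earlier $Z_i$, one of $\ell,\ell'$ lies strictly below the maximum. For small $t$ the new function does so too. Both properties are thus preserved. We answer the query with the value at $Z_k$ of the maximal member and with $\Xi U^T$, where $\Xi$ is its gradient. This involves only $u_1,\dots,u_{k+1}$.

After $N$ queries, set $h_2(X)=\max_{\ell\in\mathcal A}\ell(XU)$. This function agrees with all the answers, is affine near each query and is $G$-Lipschitz. We have $f(0)\le0$, and $f\ge-\Delta$ by (6). The maximal member at $Z_k$ is safe and is at least $\bar h$ there. Hence $\|DZ_k-\Xi\|>1/4$, and (6) gives $\|\nabla f(X_k)\|>1/4$. ∎

Since $h_2$ is affine near the queries, it does not help to receive the whole subdifferential or higher derivatives. For the same reason, the theorem applies equally to approximate criticality, ${\rm dist}(\nabla g(x),\partial h_2(x))\le\varepsilon$, and to approximate directional stationarity.

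For randomized methods we use a random rotation, as in [11, 14].

**Theorem 2.** *Let $\rho\ge8$, and let $N$ be given by (4). For every randomized method there is an instance of Assumption 1, of sufficiently high dimension and with $g$ quadratic and $h_1=0$, on which $T\ge N$ with probability at least $1/2$.*

*Proof.* Let $G'=\max_\omega\|\Xi_\omega\|<G$. Then $|\bar h(Z)|\le G'\|Z\|$, where the lower estimate comes from the empty word. Define
$$
h_2(X)=\max\{\bar h(XU),\ G\|X\|-(G-G')R\}.
$$
The second term is the only maximal one when $\|X\|>R$. It can be maximal only when $\|X\|\ge(G-G')R/(2G)$. Choose $R$, independently of $d$, so large that all such $X$ satisfy $g(X)\ge G\|X\|$ and $\|\nabla g(X)\|>2G$. Then Assumption 1 holds, and (1) fails wherever the second term is maximal. Order the affine pieces and the second term once and for all, and let $\xi$ be the gradient of the first maximal one.

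Draw $U$ uniformly at random. Run the method against a modified oracle which, at query $k$, omits all words longer than $k$. Then $X_k$ depends only on the seed and on $u_1,\dots,u_k$. Given these, each $u_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. Hence
$$
\mathbb E\sum_{k<N:\ \|X_k\|\le R}\ \sum_{i>k}\|X_ku_i\|^2\le\frac{N(N+1)R^2}{d-N}.
$$
For large $d$, Markov's inequality shows that the double sum is below $(80G)^{-2}$ with probability at least $1/2$. On this event, no omitted word is maximal, by Lemma 2(iii). So the run coincides with the run against the true oracle, and Lemma 2(ii) and (6) give $T\ge N$. Averaging over $U$ yields a fixed instance. ∎

**Remark 2.** Both lower bounds on $T$ remain true with $h_1=\lambda\|\cdot\|_1$ for any $\lambda>0$. Let $\mathbf 1$ be the all-ones vector. Translate the instance so that $x_0=R'\mathbf 1$, and subtract $\lambda\mathbf 1^Tx$ from $g$. The new objective equals the translated one on the positive orthant and is no smaller elsewhere. By strong convexity of $g$, a point satisfying (1) lies within a distance of $x_0$ that does not depend on $R'$. For large $R'$, its proximal step stays in the open orthant, where (1) is the original test.

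## 4 Upper bounds

In this section we normalize $L=\varepsilon=1$ and suppose that $\Delta=\kappa\ge1$ and $G=\rho\ge1$. Section 4.1 develops a counting argument. We apply it to quadratic functions in Section 4.2 and to general convex functions in Section 4.3.

### 4.1 Counting the iterates

Both methods take a long step whenever the convex model offers one that is steep enough. We will see that bounded subgradients make such steps frequent at many scales. The reason is the following inequality, proved in Appendix C. Its logarithm is closely related to the logarithmic norm of triangular truncation [15].

**Lemma 3.** *Let $M\ge2$ and $\gamma>0$. Let $P$ be monotone on the convex hull of $v_0,\dots,v_M$, with $\|P\|\le a$ there. If $(P(v_k)-P(v_i))^T(v_k-v_i)\ge\gamma(k-i)$ for all $i<k$, then*
$$
a\sum_{i=0}^{M-1}\|v_{i+1}-v_i\|\ge\frac{\gamma M}{64\pi}\ln\frac M2 .
$$

Put $\delta_k=\psi_k(x_{k+1}-x_k)$ and $t_k=\sum_{l<k}\delta_l$. By (2), we have $t_k\le\kappa$ and
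$$
t_k-t_i\le f(x_i)-f(x_k)\le-\psi_k(x_i-x_k)\qquad(i<k). \tag{7}
$$
The methods use integers $Q\ge2$ and $J\ge1$ with $Q^J\le\kappa$, and thresholds $r_j=r_0Q^j$ for $0\le j\le J$. They guarantee $\delta_k\ge r_0$ for $k<T$, so $T$ is finite.

A *$j$-cell* is an interval $[\nu r_j/64,(\nu+1)r_j/64)$ with $\nu$ an integer. We call a set $\mathcal K\subset\{0,\dots,T-1\}$ *sparse at level $j$* if, in each $(j+1)$-cell, at most $Q/16$ of the $Q$ $j$-cells contain some $t_k$ with $k\in\mathcal K$. A $0$-cell contains at most one $t_k$. Therefore, if $\mathcal K$ is sparse at $J/2$ or more of the levels $0,\dots,J-1$, then
$$
|\mathcal K|\le\Bigl(\frac{64\kappa}{r_J}+1\Bigr)Q^J16^{-J/2}\le\Bigl(\frac{64}{r_0}+1\Bigr)\kappa\,4^{-J}. \tag{8}
$$
The next criterion is derived from Lemma 3 in Appendix D.

**Lemma 4.** *Let $0\le j<J$, $a,b>0$, $E\ge1$ and $0<\tau\le1$, and suppose that*
$$
\ln Q\ge2^{16}\Bigl(\frac a{b\tau}+\ln\frac{2E}\tau\Bigr). \tag{9}
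$$
*Let $P$ be monotone on the convex hull of vectors $v_k$ $(k\in\mathcal K)$, with $\|P\|\le a$ there. Suppose that*
$$
\|v_k-v_i\|\le\frac{t_k-t_i}b,\qquad
(P(v_k)-P(v_i))^T(v_k-v_i)\ge\tau\sum_{l=i}^{k-1}\min\{\delta_l,r_j\}-Er_j \tag{10}
$$
*whenever $i<k$ belong to $\mathcal K$, the numbers $t_i,t_k$ lie in one $(j+1)$-cell, and $\delta_i,\delta_k<r_j$. Then $\mathcal K$ is sparse at level $j$.*

By (2), $\psi_k$ is bounded above. Hence the concave maximization problems below have solutions.

### 4.2 A Newton-type method for quadratic functions

Let $h_1=0$, and let $g$ be quadratic with Hessian $A$. Put $w_k=\nabla g(x_k)-\xi_k$, so that $\psi_k(s)=-w_k^Ts-\frac12s^TAs$. For a large absolute constant $C_1$, set
$$
Q=\lceil e^{C_1\rho}\rceil,\qquad J=\Bigl\lfloor\frac{\ln\kappa}{\ln Q}\Bigr\rfloor,\qquad b=\frac1{4\sqrt{J+1}},\qquad r_j=b^2Q^j .
$$
For $j<J$, let $V_j$ be the spectral subspace of $A$ for $(Q^{-j-1},Q^{-j}]$. Let $V_J$ be the one for $[0,Q^{-J}]$. We write $x^{(j)}$ for the projection of $x$ onto $V_j$.

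**Algorithm 1.** If $J=0$, run pDCA. Otherwise, repeat the following while (1) fails at $x_k$.

1. For $j=0,\dots,J$, maximize $\psi_k(s)-b\|s\|$ over $s\in V_j$. Let $s_{k,j}$ be a maximizer if the maximum is at least $r_j$, and let $s_{k,j}=0$ otherwise.
2. Set $x_{k+1}=x_k+\sum_js_{k,j}$.

A nonzero $s_{k,j}$ is the regularized Newton step $-(A+\mu I)^{-1}w_k^{(j)}$ with $\mu=b/\|s_{k,j}\|$.

**Theorem 3.** *Suppose that Assumption 1 holds with $g$ quadratic, $h_1=0$ and $\kappa,\rho\ge1$. Then Algorithm 1 satisfies $T\le C\kappa^{1-c/\rho}$, where $C,c>0$ are absolute constants.*

*Proof.* If $J=0$, then $\kappa^{1/\rho}$ is bounded and the claim follows from $T\le2\kappa$. Let $J\ge1$. Since $\delta_k=\sum_j\psi_k(s_{k,j})$ is a sum of nonnegative terms,
$$
\delta_k\ge b\|s_{k,j}\|+r_j\qquad\text{whenever }s_{k,j}\ne0. \tag{11}
$$
If $\|w_k^{(j)}\|\ge4b$, then the trial step $s=-bQ^jw_k^{(j)}/\|w_k^{(j)}\|$ gives $\psi_k(s)-b\|s\|\ge r_j$, and so $s_{k,j}\neq0$. This occurs for some $j$ when $\|w_k\|>1$. Thus $\delta_k\ge r_0$ for $k<T$.

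The norm of $(\nabla g(x_{k+1})-\xi_k)^{(j)}$ equals $b$ if $s_{k,j}\ne0$ and is less than $4b$ otherwise. Hence $\|\nabla g(x_k)\|\le\rho+1\le2\rho$ for $k\ge1$. For $1\le k<T$, define
$$
e_{k,j}=\sum_{l\le j}2^{l-j}\bigl(\|\nabla g(x_k)^{(l)}\|^2+\|\xi_k^{(l)}\|^2\bigr),\qquad a^2=\frac{20\rho^2}J .
$$
Then $\sum_je_{k,j}\le10\rho^2$, so the set $\mathcal J_k=\{j<J: e_{k,j}\le a^2\}$ has at least $J/2$ elements. Partition $\{1,\dots,T-1\}$ into at most $2^J$ classes according to $\mathcal J_k$. We show that each class $\mathcal K$ is sparse at every level $j$ of its common set $\mathcal J_k$.

Let $v_k=x_k^{(j)}$, and let $P(v)=\nabla g(v)^{(j)}$ for $v\in V_j$. This mapping is affine and monotone. Moreover $P(v_k)=\nabla g(x_k)^{(j)}$, so $\|P\|\le a$ on the convex hull of the $v_k$, $k\in\mathcal K$. The first inequality in (10) follows from (11).

Take $i<k$ as in Lemma 4, and put $s=x_k-x_i$. Every step between them has $\delta_l<r_{j+1}$, so by (11), $s$ has no component in $V_{j+1},\dots,V_J$. Thus (7) becomes
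$$
t_k-t_i\le\sum_{l\le j}\bigl(-\psi_k(-s^{(l)})\bigr).
$$
Since $\delta_k<r_j$, the maximum over $V_j$ in iteration $k$ is less than $r_j$. The term $l=j$ therefore satisfies
$$
-\psi_k(-s^{(j)})=\psi_k(s^{(j)})+(s^{(j)})^TAs^{(j)}\le b\|s^{(j)}\|+r_j+(P(v_k)-P(v_i))^T(v_k-v_i).
$$
For $l<j$, the identity $w_k=\nabla g(x_i)+As-\xi_k$ gives
$$
-\psi_k(-s^{(l)})=(\xi_k-\nabla g(x_i))^Ts^{(l)}-\tfrac12(s^{(l)})^TAs^{(l)}
\le Q^{l+1}\bigl(\|\xi_k^{(l)}\|^2+\|\nabla g(x_i)^{(l)}\|^2\bigr).
$$
As $Q^{l+1}\le2^{l-j+1}Q^j$, these terms sum to at most $2Q^j(e_{k,j}+e_{i,j})\le4(a/b)^2r_j$. Finally, (11) gives
$$
t_k-t_i-b\|s^{(j)}\|\ge\sum_{l=i}^{k-1}(\delta_l-b\|s_{l,j}\|)\ge\sum_{l=i}^{k-1}\min\{\delta_l,r_j\}.
$$
Hence (10) holds with $\tau=1$ and $E=1+4a^2/b^2$. Because $a^2/b^2\le640\rho^2$, condition (9) holds when $C_1$ is large. Lemma 4 gives the claimed sparsity.

Summing (8) over the classes, we obtain $T-1\le1025(J+1)2^{-J}\kappa=O(2^{-J/2}\kappa)$. The theorem follows from $J\ge(\ln\kappa)/(2C_1\rho)-1$. ∎

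### 4.3 A method for general convex functions

Without spectral subspaces, we let the required slope decrease slowly with the size of the step. With $C_2=2^{21}$, set
$$
J=\left\lfloor\sqrt{\frac{\ln\kappa}{2C_2\rho}}\right\rfloor,\qquad Q=\lceil e^{C_2\rho J}\rceil,\qquad b_j=\frac14\Bigl(1-\frac j{2J}\Bigr),\qquad r_j=\frac{Q^j}4 .
$$

**Algorithm 2.** If $J=0$, run pDCA. Otherwise, repeat the following while (1) fails at $x_k$.

1. Let $j_k$ be the largest $j\in\{0,\dots,J\}$ with $\max_s\{\psi_k(s)-b_j\|s\|\}\ge r_j$, and let $s_k$ be a corresponding maximizer.
2. Set $x_{k+1}=x_k+s_k$.

**Theorem 4.** *Suppose that Assumption 1 holds and $\kappa,\rho\ge1$. Then Algorithm 2 is well defined and satisfies $T\le C\kappa\exp(-c\sqrt{(\ln\kappa)/\rho})$, where $C,c>0$ are absolute constants.*

*Proof.* Again we may suppose that $J\ge1$. Note that $Q^J\le\kappa$. If (1) fails, then the pDCA step has $\|d\|>1$, and (3) gives $\psi_k(d)\ge b_0\|d\|+r_0$. So $j_k$ exists, $\delta_k\ge r_0$ and $\|s_k\|\le8\delta_k$.

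We apply Lemma 4 with $\mathcal K=\{0,\dots,T-1\}$, $v_k=x_k$, $P=\xi$, $a=\rho$ and $b=1/8$. Fix $j<J$, take $i<k$ as in that lemma, and put $s=x_k-x_i$. Since $\delta_i<r_j$, we have $j_i<j$. Hence (7) yields
$$
t_k-t_i\le\psi_i(s)+(\xi_k-\xi_i)^Ts\le b_j\|s\|+r_j+(\xi_k-\xi_i)^Ts .
$$
Each $l$ with $i\le l<k$ has $\delta_l<r_{j+1}$, and so $j_l\le j$. If $j_l=j$, then $\delta_l-b_j\|s_l\|\ge r_j$. If $j_l<j$, then $\delta_l\ge b_{j-1}\|s_l\|$, which gives $\delta_l-b_j\|s_l\|\ge\delta_l/(2J)$.

Thus (10) holds with $\tau=1/(2J)$ and $E=1$, and the choice of $Q$ ensures (9). So $\mathcal K$ is sparse at every level, and (8) gives $T\le257\kappa\,4^{-J}$. ∎

Let $T^\ast$ be the smallest bound on $T$ that a deterministic method can guarantee under Assumption 1 in all dimensions. Let $T^\ast_{\rm quad}$ be the same quantity for quadratic $g$ and $h_1=0$. Since $2/(\rho-4)\le4/\rho$ for $\rho\ge8$, Theorems 1, 3 and 4 combine as follows.

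**Corollary 1.** *For $\rho\ge8$ and $\kappa\ge1$,*
$$
\left\lfloor\kappa^{1-4/\rho}/100\right\rfloor\le T^\ast_{\rm quad}\le C\kappa^{1-c/\rho}.
$$
*If also $\rho\ge4+2\ln\kappa$, then $\lfloor\kappa/272\rfloor\le T^\ast_{\rm quad}\le T^\ast\le2\kappa$. If $\kappa\to\infty$ and $\rho=\rho(\kappa)\ge1$, then $T^\ast=o(\kappa)$ if and only if $\rho=o(\ln\kappa)$.*

## 5 Concluding remarks

We determined how much knowledge of the convex part can save when the concave part is accessed by linearization and is only known to be Lipschitz. For quadratic $g$, $h_1=0$ and $G\ge8\varepsilon$, the optimal exponent of $L\Delta/\varepsilon^2$ is $1-\Theta(\varepsilon/G)$. Once $G/\varepsilon$ is logarithmic in $L\Delta/\varepsilon^2$, no quasi-Newton matrix, line search or extrapolation improves the dimension-free guarantee of pDCA by more than a constant factor.

The hard function $h_2$ is specially constructed. The results therefore do not conflict with the experiments in [1], but they show that an explanation of those experiments must use more than the Lipschitz constant of $h_2$. The lower bounds do not cover relaxed stopping tests that average subgradients from nearby points. We have not determined the exact constant in the exponent, nor whether the bound of Theorem 3 holds for general convex $g$ and $h_1$.

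## Appendix A Proof of Lemma 1

Let the diagonal of $D$ consist of the $m$ Gauss–Legendre nodes of $[0,1]$, and let $e$ be the vector of square roots of the weights. Then $e^Tq(D)e=\int_0^1q$ for every polynomial $q$ of degree at most $2m-1=2J+3$. Define
$$
y_j=c_j(I-D)^je,\qquad c_3=\sqrt{252},\qquad c_{j+1}=\frac{2j+3}{2j+1-\beta}\,c_j .
$$
Write $\nu=2j+1$ and $\mu=1/(\nu(\nu+1)(\nu+2))$. The integrals $\int_0^1t^i(1-t)^{2j}dt$ for $i=0,1,2$ equal $1/\nu$, $1/(\nu(\nu+1))$ and $2\mu$. Hence
$$
\|y_j\|^2=\frac{c_j^2}\nu,\qquad p_j^Ty_j=\frac{c_j^2}{\nu(\nu+1)},\qquad\|p_j\|^2=2\mu c_j^2 .
$$
For $j=3$, this is (a).

Next,
$$
\frac{\|p_{j+1}\|^2}{\|p_j\|^2}=\frac{\nu(\nu+1)(\nu+2)^2}{(\nu-\beta)^2(\nu+3)(\nu+4)} .
$$
Since $\beta\le1/2$, the denominator exceeds the numerator by at least $\nu^3-\frac{11}4\nu^2-\frac{57}4\nu+3$, which is positive for $\nu\ge7$. When $j$ increases by one, $c_j/(2j+1)$ is multiplied by $\nu/(\nu-\beta)\le\exp(\beta/(2j))$. Therefore $c_j^2/\nu^2\le\frac{252}{49}j^\beta\le6j^\beta$. Together with $\|p_j\|^2=2p_j^Ty_j/(2j+3)$, this proves (b).

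Finally, $y_{j+1}-y_j=c_{j+1}(\theta I-D)(I-D)^je$ with $\theta=(2+\beta)/(\nu+2)$. The same integrals give
$$
p_j^T(y_{j+1}-y_j)=c_jc_{j+1}\beta\mu,
$$
$$
\|y_{j+1}-y_j\|^2=c_{j+1}^2\Bigl(\frac{\theta^2}\nu-\frac{2\theta}{\nu(\nu+1)}+2\mu\Bigr)\le c_{j+1}^2\mu(\beta^2+2\beta+2).
$$
So the cosine of the angle between $p_j$ and $y_{j+1}-y_j$ is at least
$$
\frac{\beta}{\sqrt{2(\beta^2+2\beta+2)}}=\bigl((1+2/\beta)^2+1\bigr)^{-1/2}=\eta,
$$
which proves (c). ∎

## Appendix B Proof of Lemma 2

(i) The norm bound follows from the definition of a word. The minimum equals $l/40-\frac12\langle\Xi_\omega,D^{-1}\Xi_\omega\rangle$. By Lemma 1(b) and (5),
$$
\langle\Xi_\omega,D^{-1}\Xi_\omega\rangle\le6(N+\tfrac14)J^\beta\le\tfrac54\Delta^{1-\beta}(2\Delta)^\beta<2\Delta .
$$

(ii) Let $\omega=(j_1,\dots,j_l)$, and let $z_i$ and $w_i$ be the columns of $Z$ and $W=DZ-\Xi_\omega$.

Suppose first that $\sum_i\|p_{j_i}\|^2<G^2-5/4$. Appending the entry $3$ to $\omega$ gives a word $\omega'$. Since $\omega$ is active, Lemma 1(a) yields
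$$
0\ge\ell_{\omega'}(Z)-\ell_\omega(Z)=\tfrac12y_3^T\bigl(\tfrac12p_3+w_{l+1}+w_{l+2}\bigr)-\tfrac1{40}\ge\tfrac{11}{10}-3\sqrt2\,\|W\| .
$$
Thus $\|W\|>1/4$.

Suppose next that $\sum_i\|p_{j_i}\|^2\ge G^2-5/4$. By Lemma 1(b) and (5), $N\|p_J\|^2\le1$. Hence the indices with $j_i<J$ contribute at least $G^2-9/4=(\rho^2-36)/16$ to the sum. For each such $i$, replacing $j=j_i$ by $j+1$ gives a word, again by Lemma 1(b). Therefore
$$
0\ge(p_{j+1}-p_j)^Tz_i=(y_{j+1}-y_j)^T(p_j+w_i),
$$
and Lemma 1(c) implies $\|w_i\|\ge\eta\|p_{j_i}\|$. Summing the squares and using $\rho\ge8$, we get
$$
\|W\|^2\ge\frac1{16}\cdot\frac{\rho^2-36}{(\rho-3)^2+1}>\frac1{16}.
$$

(iii) Let $\omega$ be longer than $k$, and let $\omega'$ be its prefix of length $k$. The matrix $\Xi_\omega-\Xi_{\omega'}$ has norm at most $2G$, and its first $k$ columns vanish. Thus $\ell_{\omega'}(Z)-\ell_\omega(Z)>\frac1{40}-\frac{2G}{80G}=0$, so $\omega$ is not active. ∎

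## Appendix C Proof of Lemma 3

Let $\Lambda=\sum_i\|v_{i+1}-v_i\|$. Divide the $i$-th edge into $\lceil M\|v_{i+1}-v_i\|/\Lambda\rceil$ equal parts. This gives points $z_1,\dots,z_K$ with $K\le2M$ and with consecutive distances at most $\Lambda/M$. Write $v_i=z_{\sigma_i}$. Extend $z$ to a $2K$-periodic sequence by $z_{2K+1-i}=z_i$, put $q_i=P(z_i)$, and consider
$$
S=\sum_{s\ge1}\frac1{s^2}\sum_{i=1}^{2K}(q_{i+s}-q_i)^T(z_{i+s}-z_i).
$$
In the discrete Fourier basis, this bilinear form is diagonal. Its multiplier at the frequency $\vartheta\in[0,2\pi)$ is
$$
\sum_{s\ge1}\frac{|e^{{\rm i}s\vartheta}-1|^2}{s^2}=\frac{\vartheta(2\pi-\vartheta)}2\le\pi|e^{{\rm i}\vartheta}-1| .
$$
Parseval's identity and the Cauchy–Schwarz inequality therefore give
$$
S\le\pi\Bigl(\sum_{i=1}^{2K}\|q_i\|^2\Bigr)^{1/2}\Bigl(\sum_{i=1}^{2K}\|z_{i+1}-z_i\|^2\Bigr)^{1/2}\le\frac{2\pi Ka\Lambda}M .
$$

All terms of $S$ are nonnegative by monotonicity. Keeping only the pairs $(\sigma_i,\sigma_{i+s})$ and their reflections, we get
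$$
S\ge2\gamma\sum_{1\le s\le M/2}s\sum_{i=0}^{M-s}(\sigma_{i+s}-\sigma_i)^{-2}.
$$
The inner sum involves at least $M/2$ differences, whose total is at most $sK$. By Jensen's inequality, it is at least $(M/2)^3/(sK)^2$. Thus $S\ge\gamma M^3\ln(M/2)/(4K^2)$. Comparing the two estimates and using $K\le2M$ proves the lemma. ∎

## Appendix D Proof of Lemma 4

Write $r=r_j$ and $q=\lceil128E/\tau\rceil$. Then $\ln(256q)\le16\ln(2E/\tau)$, so (9) implies $Q\ge256q$.

Suppose that in some $(j+1)$-cell more than $Q/16$ of the $j$-cells are occupied by $\mathcal K$. This cell has length $Qr/64$, so at most $Q/64+1$ of its indices satisfy $\delta_k\ge r$. Hence at least $Q/32$ of its $j$-cells contain some $t_k$ with $k\in\mathcal K$ and $\delta_k<r$.

List one such index from each of these cells, in increasing order. If $i$ and $k$ are two places apart in the list, then $t_k-t_i\ge r/64$, and therefore $\sum_{l=i}^{k-1}\min\{\delta_l,r\}\ge r/64$. Keep the first index and every $2q$-th one after it. This leaves $k_0<\dots<k_M$ with $M\ge Q/(128q)\ge2$. By (10), for $\nu<\nu'$,
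$$
(P(v_{k_{\nu'}})-P(v_{k_\nu}))^T(v_{k_{\nu'}}-v_{k_\nu})\ge(\nu'-\nu)\frac{\tau qr}{64}-Er\ge(\nu'-\nu)\frac{\tau qr}{128}.
$$
Also by (10), the polygon through these points has length at most $Qr/(64b)$. Lemma 3 now gives
$$
\frac{aQr}{64b}\ge\frac1{64\pi}\cdot\frac{\tau qr}{128}\cdot\frac Q{128q}\,\ln\frac Q{256q}.
$$
Thus $\ln Q\le2^{14}\pi a/(b\tau)+16\ln(2E/\tau)$, which contradicts (9). ∎
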